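# Belief Propagation for Counting Convex-Cost Integral Flows: Convergence under Attenuation and a Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Belief propagation (BP) has two standard forms. Max-product looks for the mode of a graphical model. Assuming a unique optimum, it is known to solve bipartite matching [2], min-cost flow [3] and, as Xu and Lu showed [1], convex-cost integral flow. Sum-product estimates the partition function \(Z\). Its fixed points are stationary points of the Bethe functional [4], whose global maximum defines the Bethe approximation \(Z_B\). In general BP need not find this maximum, and \(Z_B\) need not be close to \(Z\).

Both issues are well understood for permanents. There the Bethe functional is concave [5], and \(Z_B\le Z\le 2^{n/4}Z_B\) on a bipartite graph with \(n\) vertices [6], [7]. In the work closest to ours, Dong and Jain [8] obtained the optimal factor \(2^{n/\gamma}\) for girth \(\gamma\). The lower bound extends to binary bipartite models with real stable factors [9]. With vector messages, convergence was proved in [10] for allocations under upper-bound constraints.

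In this paper we study sum-product on the flow model of [1]. Its partition function counts integral flows with log-concave weights, and includes permanents and contingency tables. Randomized approximation schemes for such counts were found recently [11], [12]. We ask what deterministic local message passing achieves. The main obstacle is that the Bethe functional is no longer concave.

**Contributions:** Our results hold for every feasible network with finite integral capacities \(u_e\) and convex costs. First, BP with slightly attenuated messages converges geometrically, and its beliefs approach the *global* maximizers of the Bethe functional as the attenuation vanishes. Second, if the graph has girth at least \(\gamma\), then

\[
Z\le Z_B\prod_{e}(u_e+1)^{1/\gamma},
\]

whatever the costs and supplies. Equality is attained on a cycle. More generally, the exponents can be any nonnegative weights on edges and vertices that give every cycle total weight at least one. We also prove \(Z_B\le Z\), so that attenuated BP approximates \(Z\) within essentially this factor in pseudo-polynomially many iterations. For contingency tables, the factor is about the fourth root of the one in the capacity bound of Brändén, Leake and Pak [13]. Convergence to the global maximum and the upper bound both come from one entropy inequality at a single vertex.

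## II. MODEL AND BP ALGORITHM

Let \(G=(V,E)\) be a directed multigraph with \(n\) vertices and no loops. Cycles and distances ignore directions, and two parallel edges form a cycle. Write \(E_v\) for the edges at \(v\), and let \(\Delta(v,e)\) be \(1\) if \(e\) leaves \(v\) and \(-1\) if it enters. Edge \(e\) carries a flow \(x_e\in\{0,\dots,u_e\}\) at a real convex cost \(c_e(x_e)\). Put \(w_e=\exp(-c_e)\). Vertex \(v\) has an integral supply \(d_v\) and an excess \(y_v=\sum_{e\in E_v}\Delta(v,e)x_e-d_v\). We consider

\[
p(x)=\frac1Z\prod_v g_v(y_v)\prod_e w_e(x_e). \tag{1}
\]

The network is *exact* if every \(g_v\) is the indicator of \(0\). This is the model of [1]. In the proofs we also use *soft* networks, in which every \(g_v\) is positive and log-concave on \(\mathbb Z\), and \(\log g_v\) is \(K\)-Lipschitz for some \(K\). The indicator of \(0\) is the limit of the soft weights \(\exp(-K|y|)\).

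A family of *beliefs* \(b\) gives each vertex a distribution \(b_v\) of \(x_{E_v}\), supported where \(g_v(y_v)>0\). Let \(b_{v,e}\) be its marginal on \(e\). With \(H\) denoting entropy in nats, the Bethe functional is

\[
F(b)=\sum_v\Big[H(b_v)+\mathbb E_{b_v}\log g_v-\frac12\sum_{e\in E_v}\big(H(b_{v,e})+\mathbb E_{b_{v,e}}c_e\big)\Big]. \tag{2}
\]

The beliefs are *consistent* if the two ends of each edge give it the same marginal \(b_e\). We define \(\log Z_B\) as the maximum of \(F\) over consistent beliefs.

This maximization is not concave. For example, join two vertices by three cost-free edges subject to \(x_1+x_2=x_3\). On consistent beliefs supported on \((0,0,0)\) and \((1,1,2)\), \(F\) is minus the binary entropy.

For a feasible exact network we make the following reduction. While some value of an edge cannot be completed to a solution of the conservation equation at one of its ends, we discard that value. We then shift the remaining intervals to start at \(0\), and set aside edges with only one value, whose cost is a constant. This affects neither the feasible flows nor the consistent beliefs. We assume that some edge remains, and put

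\[
M=\sum_e\big(u_e+\max c_e-\min c_e\big).
\]

The algorithm has a parameter \(0<\theta\le 1/2\), which attenuates the messages in the spirit of [14].

1. Set \(m^0_{e\to v}\equiv1\) for every edge \(e\) and each end \(v\).
2. For \(t=1,\dots,N\), for every edge \(e\) and each ordering \(v,v'\) of its ends, compute
\[
m^t_{v\to e}(a)=\sum_{x_{E_v}:\,x_e=a}g_v(y_v)\prod_{f\in E_v\setminus e}m^{t-1}_{f\to v}(x_f), \tag{3}
\]
\[
m^t_{e\to v'}(a)\propto\big(w_e(a)\,m^t_{v\to e}(a)\big)^{(1-\theta)/(1+\theta)}. \tag{4}
\]
3. Return the beliefs \(b^N_v\propto g_v(y_v)\prod_{e\in E_v}m^N_{e\to v}(x_e)\) and the estimate \(\hat Z=\exp F(b^N)\).

For \(\theta=0\) this is ordinary sum-product. The sum in (3) is a convolution, so each iteration, and the evaluation of \(\hat Z\), takes a number of real operations polynomial in \(M\).

## III. CONVERGENCE AND CORRECTNESS

### A. Augmenting Paths and Local Entropy

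We first describe how (1) responds to a unit change of supply. We combine likelihood-ratio comparisons, used for BP messages in [10], with the recursive coupling that Chen and Gu [15] used for binary edges.

Write \(Z(d)\) for the partition function with supplies \(d\). Let \(\chi_v\) be the unit vector of \(v\), add a symbol \(0\notin V\) with \(\chi_0=0\), and put \(\rho_{ik}(d)=Z(d+\chi_i-\chi_k)/Z(d)\).

**Lemma 1:** In a soft network, the following hold for all \(d\) and all \(i,j,k\in V\cup\{0\}\).

(a) Suppose \(j\ne k\) and \(e\) is an edge at \(j\). Let \(X\) and \(X'\) have the laws of \(\Delta(j,e)x_e\) under supplies \(d\) and \(d+\chi_j-\chi_k\). They can be coupled so that \(X'-X\in\{0,1\}\).

(b) \(\rho_{ik}(d+\chi_j-\chi_k)\le\rho_{ik}(d)\).

*Proof:* We use induction on the number of edges. For (a), let \(l\) be the other end of \(e\), let \(w(a)\) be the weight of sending \(a\) units from \(j\) to \(l\), and put \(d^a=d+a(\chi_l-\chi_j)\). Let \(\rho'\) refer to the network without \(e\). As functions of \(a\),

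\[
\frac{\Pr(X'=a)}{\Pr(X=a)}\propto\frac1{\rho'_{kj}(d^a+\chi_j-\chi_k)},\qquad
\frac{\Pr(X'=a+1)}{\Pr(X=a)}\propto\frac{w(a+1)/w(a)}{\rho'_{kl}(d^a+\chi_l-\chi_k)}.
\]

By (b) for the smaller network and log-concavity of \(w\), the first ratio is nondecreasing and the second is nonincreasing. Thus \(X'\) lies stochastically between \(X\) and \(X+1\), and the quantile coupling proves (a).

In the same setting,

\[
\rho_{ik}(d)=\mathbb E\,\rho'_{ik}(d^X),\qquad \rho_{ik}(d+\chi_j-\chi_k)=\mathbb E\,\rho'_{ik}(d^{X'}+\chi_j-\chi_k).
\]

Under the coupling, the last argument equals \(d^X+\chi_j-\chi_k\) or \(d^X+\chi_l-\chi_k\). So (b) follows by induction whenever \(j\) has an edge.

Now (b) can be written as

\[
Z(d+\chi_i-\chi_k)\,Z(d+\chi_j-\chi_k)\ge Z(d)\,Z(d+\chi_i+\chi_j-2\chi_k). \tag{5}
\]

This is symmetric in \(i,j\), and trivial if \(k\in\{i,j\}\). It remains to treat the case where each of \(i,j\) is \(0\) or isolated. An isolated vertex contributes a separate log-concave factor, so we may take \(i=j=0\). Then (5) says that \(Z\) is log-concave in \(d_k\). If \(k\) has an edge, this is the case \((k,k,0)\) already proved. Otherwise it is log-concavity of \(g_k\). ∎

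Letting \(K\to\infty\) shows that (a) also holds in an exact network when both supply vectors are feasible.

Repeating (a) couples the entire flows under \(d\) and \(d+\chi_j-\chi_k\). Call \(j\) the current vertex. Couple one of its edges by (a), delete that edge, and update both supply vectors. If \(X'=X+1\), the other end becomes the current vertex. The remaining supplies always differ by \(\chi_{\rm current}-\chi_k\). Stop when the current vertex is \(k\) or has no edges left.

We use this *augmenting coupling* in two cases. In an exact network with both supply vectors feasible, it can only stop at \(k\), since an isolated vertex cannot meet two different supplies. In a soft network with \(k=0\), it stops at an isolated vertex. In both cases the remaining edges then have the same law in the two networks, and we give them equal flows.

Call two solutions of the conservation equation at \(v\) *adjacent* if they differ on exactly two edges, by one unit each.

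**Lemma 2:** In a feasible exact network, the support of \(x_{E_v}\) is connected under adjacency. If \(e\in E_v\) and both \(x_e=a\) and \(x_e=a+1\) have positive probability, the two conditional laws of \(x_{E_v}\) can be coupled so that the outcomes are adjacent.

*Proof:* The difference of two feasible flows is a sum of unit flows on simple cycles, all agreeing with it in sign. Adding these one at a time preserves feasibility, and each either leaves \(x_{E_v}\) unchanged or moves it to an adjacent vector.

Let \(j\) be the other end of \(e\). The two conditional laws come from the network without \(e\), with supplies that differ by \(\chi_j-\chi_v\). The augmenting coupling stops on its first arrival at \(v\), so it changes exactly one other edge at \(v\), by one unit. ∎

The next lemma will take the place of concavity. It resembles the entropy inequality on the sphere of Carlen, Lieb and Loss [16]. The method of bounding the Lipschitz constant of an extremizer is due to Caputo, Münch and Salez [17], [18]. We write \(D(\cdot\|\cdot)\) for relative entropy.

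**Lemma 3:** Let \(\pi\) be the law of \(x_{E_v}\) in a feasible exact network. Every distribution \(\nu\) on its support satisfies

\[
\sum_{e\in E_v}D(\nu_e\|\pi_e)\le2D(\nu\|\pi). \tag{6}
\]

*Proof:* Fix \(0<\alpha<1/2\), and let \(\nu\) minimize \(D(\nu\|\pi)-\alpha\sum_eD(\nu_e\|\pi_e)\).

Suppose \(\nu\) does not have full support. By Lemma 2, some point outside its support is adjacent to a point inside. Mix in the outside point with weight \(s\). At most two marginals acquire a new value, so the objective changes by at most \((1-2\alpha)s\log s+O(s)\). This is negative for small \(s\), a contradiction.

So \(\nu\) has full support, and \(\phi=\nu/\pi\) satisfies the stationarity condition

\[
\log\phi(x)=\alpha\sum_e\log\phi_e(x_e)+\text{const},\qquad \phi_e(a)=\mathbb E_\pi[\phi\mid x_e=a].
\]

Let \(L\) be the largest change of \(\log\phi\) between adjacent points. The coupling in Lemma 2 gives \(|\log\phi_e(a+1)-\log\phi_e(a)|\le L\). Adjacent points differ in two coordinates, so \(L\le2\alpha L\). Hence \(L=0\), \(\nu=\pi\), and the minimum is zero. Let \(\alpha\to1/2\). ∎

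Lemmas 2 and 3 also apply to a belief formed from positive log-concave messages, since such a belief is the law (1) of an exact network with two vertices.

### B. Main Theorems

We measure the distance between two families of positive messages, taken up to scaling, by

\[
\operatorname{dist}(m,\tilde m)=\max_{e,v,a}\left|\log\frac{m_{e\to v}(a+1)}{m_{e\to v}(a)}-\log\frac{\tilde m_{e\to v}(a+1)}{\tilde m_{e\to v}(a)}\right|.
\]

**Theorem 1 (convergence):** For every feasible exact network, reduced as in Section II, and every \(0<\theta\le1/2\), the messages have a limit \(m^\infty\), and \(\operatorname{dist}(m^N,m^\infty)\le(M/\theta)\exp(-2\theta N)\). The limiting beliefs \(\beta\) satisfy

\[
F(\beta)\ge\log Z_B-\theta M,\qquad\sum_{e=(v,v')}\|\beta_{v,e}-\beta_{v',e}\|_1^2\le8\theta M. \tag{7}
\]

As \(\theta\to0\), \(F(\beta)\to\log Z_B\), and every accumulation point of \(\beta\) maximizes \(F\) over consistent beliefs.

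Let \(s_v\) be the distance from \(d_v\) to the nearer end of the range of \(\sum_e\Delta(v,e)x_e\) allowed by the capacities. With \(0^0=1\), put

\[
\kappa_v=(s_v+1)^{s_v+1}/s_v^{s_v}\le \mathrm e\,(s_v+1).
\]

**Theorem 2 (correctness):** Consider a feasible exact network. Let \(\omega\) be nonnegative weights on its vertices and edges such that every cycle has total weight at least \(1\). Then

\[
Z_B\le Z\le Q_\omega Z_B,\qquad Q_\omega=\prod_e(u_e+1)^{\omega_e}\prod_v\kappa_v^{\omega_v}. \tag{8}
\]

For girth at least \(\gamma\), we may put weight \(1/\gamma\) on every edge, or on every vertex. We may also give each edge the reciprocal of the length of the shortest cycle through it, so a few short cycles do little harm.

A directed cycle of length \(\gamma\), with capacities \(u\) and zero costs and supplies, has \(Z=u+1\) and \(Z_B=1\). Thus the edge bound is attained for every \(u\) and \(\gamma\). Taking \(u\) large shows that the exponent \(1/\gamma\) cannot be lowered in the vertex bound either.

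**Corollary 1:** There are absolute constants \(c,C>0\) with the following property. In the setting of Theorems 1 and 2, let \(0<\varepsilon\le1\), \(\theta=c\varepsilon^4/M^6\) and \(N\ge C\theta^{-1}\log(2M/\varepsilon)\). Then

\[
\mathrm e^{-\varepsilon}Z/Q_\omega\le\hat Z\le \mathrm e^{\varepsilon}Z .
\]

The proofs use graph covers. A *\(k\)-cover* of a network has \(k\) copies of each vertex and, for each edge, a perfect matching between the copies of its ends, with all data copied. Covers of arbitrarily large girth exist; see, e.g., [19, Cor. 11].

### C. Proof of Theorem 1

*Proof:* Convolutions, products and positive powers preserve log-concavity. Together with the reduction in Section II, this shows that (3) and (4) map positive log-concave messages to positive log-concave messages. These form a complete space under \(\operatorname{dist}\).

Take two such families and interpolate between them by \(m^{1-\tau}\tilde m^{\tau}\). The derivative in \(\tau\) of \(\log[m_{v\to e}(a+1)/m_{v\to e}(a)]\) is the difference of the conditional expectations of

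\[
\sum_{f\in E_v\setminus e}\log\frac{\tilde m_{f\to v}(x_f)}{m_{f\to v}(x_f)}
\]

given \(x_e=a+1\) and given \(x_e=a\). By Lemma 2, it is at most \(\operatorname{dist}(m,\tilde m)\) in absolute value. One iteration is therefore a contraction with factor \(\sigma=(1-\theta)/(1+\theta)\le\exp(-2\theta)\).

In the first iteration, (3) lies between \(1\) and \(\prod_{f\ne e}(u_f+1)\), so \(\operatorname{dist}(m^0,m^1)\le M\). Since \(1/(1-\sigma)\le1/\theta\), the stated rate follows.

Now let \(m\) be the limiting messages, and let \(b\) be any consistent beliefs. Lemma 3 with \(\pi=\beta_v\) gives

\[
H(b_v)-\frac12\sum_{e\in E_v} H(b_e)\le-\mathbb E_{b_v}\log\beta_v+\frac12\sum_{e\in E_v}\mathbb E_{b_e}\log\beta_{v,e}.
\]

Equality holds if \(b_v\) and its marginals are replaced by \(\beta_v\) and its marginals. Since \(\beta_{v,e}\propto m_{e\to v}m_{v\to e}\), we obtain

\[
F(b)-F(\beta)\le\sum_v\sum_{e\in E_v}\langle b_e-\beta_{v,e},h_{v,e}\rangle,\qquad h_{v,e}=\frac12\log\frac{w_em_{v\to e}}{m_{e\to v}}. \tag{9}
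\]

Fix \(e=(v,v')\) and write \(q=\beta_{v,e}\) and \(q'=\beta_{v',e}\). Put \(A=\log(w_em_{v\to e})\) and \(A'=\log(w_em_{v'\to e})\). Additive constants do not affect (9). Up to such constants, (4) gives

\[
2h_{v,e}=A-\sigma A',\qquad\log(w_eq)=A+\sigma A',\qquad\log(w_eq')=A'+\sigma A .
\]

Because \(\theta=(1-\sigma)/(1+\sigma)\), it follows that

\[
4h_{v,e}=\theta\log(w_e^2qq')+\theta^{-1}\log(q/q'),
\]

and symmetrically for \(v'\). Let \(J_e=D(q\|q')+D(q'\|q)\). The two terms of (9) belonging to \(e\) add up to

\[
\frac\theta4\big\langle2b_e-q-q',\,\log(w_e^2qq')\big\rangle-\frac{J_e}{4\theta}.
\]

We bound the inner product in three parts:

\[
\begin{aligned}
\langle2b_e,\log(qq')\rangle&\le0,\\
-\langle q+q',\log(qq')\rangle&=2H(q)+2H(q')+J_e\le4u_e+J_e,\\
\langle2b_e-q-q',\log w_e^2\rangle&\le4(\max c_e-\min c_e).
\end{aligned}
\]

Summing over edges and maximizing over \(b\) yields

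\[
\log Z_B\le F(\beta)+\theta M-\frac{1-\theta^2}{4\theta}\sum_eJ_e. \tag{10}
\]

This proves the first part of (7). Subadditivity of entropy gives \(F(\beta)\le\sum_e(u_e-\min c_e)\), and a point mass on a feasible flow gives \(\log Z_B\ge-\sum_e\max c_e\). Thus \(F(\beta)-\log Z_B\le M\), and (10) implies

\[
\sum_eJ_e\le\frac{4\theta M}{1-\theta}\le8\theta M .
\]

Pinsker's inequality gives \(J_e\ge\|q-q'\|_1^2\), which completes (7). The statements about \(\theta\to0\) follow from (7), compactness and continuity of \(F\). ∎

BP runs identically on a network and on its covers. Hence Theorem 1 implies that every \(k\)-cover \(\tilde G\) of a feasible exact network satisfies

\[
Z_B(\tilde G)=Z_B(G)^k. \tag{11}
\]

### D. Proof of Theorem 2

*Proof:* The inequality \(Z_B\le Z\) is Lemma 6 below. For the upper bound we may assume \(\omega\le1\). As in [7], we evaluate \(F\) at the true marginals \(b\) of \(x\sim p\). Put

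\[
\Gamma_v=\sum_{e\in E_v}H(x_e)-H(x_{E_v}).
\]

Subdivide each edge \(e\) by a vertex with zero supply and weight \(\omega_e\). That vertex has \(\Gamma=H(x_e)\). Applying Lemma 4 below to the subdivided network, and using \(\log Z=H(x)-\sum_e\mathbb Ec_e\), we get

\[
\log Z\le F(b)+\sum_e\omega_eH(x_e)+\sum_v\omega_v\Gamma_v. \tag{12}
\]

Since \(H(x_e)\le\log(u_e+1)\), this proves (8) when the vertex weights vanish. From that case, Lemma 5 derives

\[
F(b)+\sum_{v\in T}\Gamma_v\le\log Z_B+\sum_{v\in T}\log\kappa_v\qquad\text{for all }T\subseteq V. \tag{13}
\]

Average (13) over a random set that contains each \(v\) with probability \(\omega_v\), and substitute into (12). ∎

**Lemma 4:** In a feasible exact network, let vertex weights \(\omega_v\in[0,1]\) give every cycle total weight at least \(1\). Then

\[
H(x)\le\sum_v\big(H(x_{E_v})+\omega_v\Gamma_v\big)-\sum_eH(x_e). \tag{14}
\]

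*Proof:* We use induction on the number of edges, the edgeless case being trivial. Fix an edge \(f\). Given \(x_f\), the other flows have the law of a feasible exact network with fewer edges. So (14) holds with all entropies conditioned on \(x_f\).

Define the mutual informations \(I_v=I(x_{E_v};x_f)\) and \(I_e=I(x_e;x_f)\). Since \(I(x;x_f)=I_f\), it suffices to show

\[
\sum_v\Big[(1-\omega_v)I_v+\omega_v\sum_{e\in E_v}I_e\Big]\ge I_f+\sum_eI_e. \tag{15}
\]

We have two lower bounds on \(I_v\):

\[
I_v\ge I_e\quad(e\in E_v),\qquad\qquad I_v\ge\frac12\sum_{e\in E_v}I_e. \tag{16}
\]

The first is data processing. The second is Lemma 3, averaged over the conditional laws given \(x_f\). We use the first near \(f\) and pass gradually to the second.

Let \(r_v\) be the least weight of a path from an end of \(f\) to \(v\), not counting \(v\) itself. Thus \(r_v=0\) at the ends of \(f\), and \(r_v=\infty\) in other components. Take a shortest-path forest rooted at the two ends of \(f\), and declare \(f\) to be the parent edge of both. The parent edges form a spanning tree of the component.

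Put \(t_v=\min\{r_v,(1-\omega_v)/2\}\). Call \(v\) *far* if \(t_v=(1-\omega_v)/2\), and *near* otherwise. Use the first bound in (16) on the parent edge with coefficient \(1-\omega_v-2t_v\), and the second with coefficient \(2t_v\). Then the term of \(v\) in (15) is at least a combination of the \(I_e\) in which \(v\) pays

- \(1-t_v\) to its parent edge, and
- \(t_v+\omega_v\) to each of its other edges.

A far vertex needs no parent, and pays \(1-t_v\ge1/2\) to every edge. A near vertex pays at least \(r_v+\omega_v\) to every edge.

The edge \(f\) receives \(2\). We check that every other edge \(e\), with ends \(v,v'\), receives at least \(1\). Up to exchanging the ends, there are three cases.

1. Both ends are far. Each pays at least \(1/2\).
2. The end \(v'\) is near, and either \(v\) is far or \(e\) is the parent edge of \(v\). Then \(v'\) pays at least \(r_{v'}+\omega_{v'}\ge r_v\), and \(v\) pays \(1-t_v\ge1-r_v\).
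3. Both ends are near and \(e\) is not in the tree. Then \(e\) closes a cycle whose vertices lie on the tree paths from \(f\) to \(v\) and to \(v'\). Hence \(r_v+\omega_v+r_{v'}+\omega_{v'}\ge1\).

Since all \(I_e\) are nonnegative, (15) follows. ∎

**Lemma 5:** Inequality (13) holds.

*Proof:* Let \(\tilde G\) be a \(k\)-cover of girth at least \(\gamma\). At every copy \(v\) of a vertex in \(T\), replace conservation by the weight \(\exp(\lambda_vy)\). Call the resulting partition function \(\tilde Z(\lambda)\).

Lift \(b\) to the cover, and at these vertices replace the belief by the product of its marginals. The beliefs remain consistent and all mean excesses are zero. By Lemma 6, for every \(\lambda\),

\[
\log\tilde Z(\lambda)\ge k\Big(F(b)+\sum_{v\in T}\Gamma_v\Big). \tag{17}
\]

We now restore conservation one vertex at a time, using the capacity argument of [13]. With the other vertex weights fixed, the partition function has the form \(\sum_yP(y)\exp(\lambda_vy)\), and restoring conservation at \(v\) leaves \(P(0)\). By (5) with \((i,j,k)=(v,v,0)\), \(P\) is a limit of positive log-concave sequences. It is therefore log-concave with interval support. After a reflection, this support lies in \(y\ge-s_v\).

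If \(P(0)>0\), then \(P(y)\le P(0)z^y\) for some \(z>0\), and so

\[
\inf_{\lambda_v}\sum_yP(y)\exp(\lambda_vy)\le P(0)\inf_{0<t<1}\frac{t^{-s_v}}{1-t}=\kappa_vP(0).
\]

If \(P(0)=0\), the support lies on one side of \(0\) and the infimum is zero, so the bound still holds. Thus each restoration lowers the infimum over \(\lambda\) by a factor of at most \(\kappa_v\).

Combine this with (17), the edge-weight case of (8) for \(\tilde G\), and (11):

\[
F(b)+\sum_{v\in T}(\Gamma_v-\log\kappa_v)\le\frac1k\log Z(\tilde G)\le\log Z_B(G)+\frac1\gamma\sum_e\log(u_e+1).
\]

Let \(\gamma\to\infty\). ∎

### E. The Lower Bound and the Proof of Corollary 1

The remaining lemma depends only on Section III-A. It follows the strategy of repeated 2-covers that Csikvári [20] used for matchings. Here we cross only widely separated edges.

**Lemma 6:** If each \(g_v\) is either soft or the indicator of \(0\), then \(F(b)\le\log Z\) for all consistent beliefs \(b\).

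*Proof:* Replacing the indicators by \(\exp(-K|y|)\) leaves \(F(b)\) unchanged, and the new partition function tends to \(Z\) as \(K\to\infty\). So we may assume that the network is soft with constant \(K\). Let \(U\) bound the total capacity at each vertex, and put

\[
\eta=\frac{\exp(-2K(U+1))}{U+1},\qquad\epsilon_R=2K(1-\eta)^R .
\]

All networks in this proof obey the same bounds \(K\) and \(U\).

*Step 1: locality.* We claim that if two networks agree on all vertices at distance less than \(R\ge1\) from \(v\), and on the edges at those vertices, then their values of \(\log\rho_{v0}\) differ by at most \(\epsilon_R\).

Run the augmenting coupling for \(d\) and \(d+\chi_v\), and let \(v^*\) be its final vertex. The two excess vectors agree, except that the second is smaller by one at \(v^*\).

At any stage, let \(j\) be the current vertex and let \(q\) be the conditional probability that \(v^*=j\). Let \(Y,Y'\) be the two net outflows of \(j\) on the remaining edges. Then \(Y'=Y+1\) unless \(v^*=j\). The laws of \(Y\) and \(Y'\) differ pointwise by a factor of at most \(\exp(2K)\). Therefore

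\[
\Pr(Y\le a)\le\exp(2K)\big(\Pr(Y\le a-1)+q\big).
\]

As \(Y\) ranges over at most \(U+1\) consecutive values, iterating gives \(q\ge\eta\).

Apply this at the first time that the current vertex is at distance \(r\) from \(v\). The probability that \(v^*\) is at distance exactly \(r\) is then at least \(\eta\) times the probability that it is at distance at least \(r\). So \(v^*\) is at distance at least \(R\) with probability at most \((1-\eta)^R\).

Now \(\rho_{v0}=\mathbb E[g_v(y_v-1)/g_v(y_v)]\). Conditioning on the edges outside the common part only shifts the supplies at distance \(R\). It thus suffices to compare two networks on the common part whose vertex weights \(g,\tilde g\) differ only at distance \(R\).

Put \(h_j=\log(\tilde g_j/g_j)\), which is \(2K\)-Lipschitz. Along the interpolation \(g^{1-\tau}\tilde g^\tau\), the derivative of \(\log\rho_{v0}\) is \(\mathbb E[h_{v^*}(y_{v^*}-1)-h_{v^*}(y_{v^*})]\). Its absolute value is at most \(\epsilon_R\), which proves the claim.

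*Step 2: covers with few short cycles.* Let \(W(\tilde G)\) count the closed walks of positive length at most \(2R+2\) that never immediately retrace an edge. We claim that every \(k\)-cover satisfies

\[
|\log Z(\tilde G)-k\log Z_B(G)|\le KU\big(knU\epsilon_R+W(\tilde G)\big). \tag{18}
\]

First, a maximizer \(b\) of \(F\) in a soft network is positive. If \(b_e(a)=0\), overwriting \(x_e\) by \(a\) with probability \(s\) at both ends gains \(s\log(1/s)+O(s)\). If the edge marginals are positive but some \(b_v\) is not, mixing it with the product of its marginals also gains order \(s\log(1/s)\). The Lagrange conditions then say that \(b\) is the family of beliefs of a positive fixed point of (3) and (4) with \(\theta=0\) [4].

Replace each \(g_v\) by \(g_v^\tau\), for \(0\le\tau\le1\). At \(\tau=0\), both terms on the left of (18) equal \(k\sum_e\log\sum_aw_e(a)\). The derivative of the first term is the sum of \(\mathbb E\log g_v\) under the true law. The second term is a maximum of affine functions of \(\tau\). Its derivative is almost everywhere the same sum under maximizing beliefs.

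Consider a vertex \(v\) of the cover at which no counted walk starts. The edges at vertices within distance \(R\) of \(v\) form a tree of depth \(R+1\). The true law of \(x_{E_v}\) is a mixture of laws on this tree in which only the supplies at depth \(R+1\) vary. Unrolling the fixed-point equations shows that the maximizing belief is also such a mixture.

Apply Step 1 to each branch at \(v\). The log-ratio of any two laws in these mixtures varies by at most \(U\epsilon_R\), so their total variation distance is at most \(U\epsilon_R\). Finally, \(\log g_v\) varies by at most \(KU\), and at most \(W(\tilde G)\) vertices are exceptional. Integrating over \(\tau\) gives (18).

*Step 3: removing short cycles.* Fix \(L\ge2R+2\). In a cover \(\tilde G\), choose a maximal set \(S\) of edges that lie on cycles of length at most \(2R+2\) and are at pairwise distance greater than \(L\). Every counted walk contains such a cycle. Hence \(W(\tilde G)\le C_0|S|\), where \(C_0\ge1\) depends only on \(G\), \(R\) and \(L\).

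Form a 2-cover \(G'\) from two copies of \(\tilde G\) by exchanging the heads of the two copies of each edge in \(S\). A closed walk lifts to closed walks exactly when it uses \(S\) an even number of times. Each edge of \(S\) lies on a short cycle containing no other edge of \(S\). Therefore

\[
W(G')\le2\big(W(\tilde G)-|S|\big)\le2(1-1/C_0)W(\tilde G). \tag{19}
\]

Make the exchanges one at a time, and consider the one for \(e=(j,l)\). Let \(P(a,a')\) be the partition function of \(\tilde G-e\) with supplies \(d-a\chi_j+a'\chi_l\). By (5) with \(k=0\), \(\log P\) is supermodular, so

\[
P(a,a')P(a',a)\le P(a,a)P(a',a').
\]

Fix flows \(a,a'\) on the two copies of \(e\). If no other exchange had been made, this inequality would say that the exchange does not increase their total weight.

With these flows fixed, the exchange amounts to at most \(2U\) unit changes of supply at the two copies of \(l\). All other exchanges are at distance greater than \(L\). By Step 1, they alter the logarithmic effect of each unit change by at most \(\epsilon_L\). Summing over \(a,a'\), we see that each exchange multiplies the partition function by at most \(\exp(2U\epsilon_L)\). Together with (19), this gives

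\[
\log Z(G')+U\epsilon_LW(G')\le2\big(\log Z(\tilde G)+U\epsilon_LW(\tilde G)\big).
\]

Starting from \(G\) and repeating, we obtain \(2^t\)-covers \(G_t\) with \(2^{-t}W(G_t)\to0\) and \(2^{-t}\log Z(G_t)\le\log Z(G)+U\epsilon_LW(G)\). By (18),

\[
\log Z_B(G)\le\log Z(G)+U\epsilon_LW(G)+nKU^2\epsilon_R .
\]

Let \(L\to\infty\), and then \(R\to\infty\). ∎

*Proof of Corollary 1:* Two distributions on a set \(\Omega\) within total variation distance \(\delta\le1\) have entropies that differ by at most \(\delta\log|\Omega|+2\sqrt\delta\). So moving every belief by at most \(\delta\) changes the entropy and cost terms of (2) by \(O(M\sqrt\delta)\).

Each \(b_v^N\) is within total variation distance \(M\operatorname{dist}(m^N,m^\infty)\) of \(\beta_v\). Thus, for any fixed \(c\) and large enough \(C\), Theorem 1 gives \(|F(b^N)-F(\beta)|\le\varepsilon/2\). The lower bound on \(\hat Z\) now follows from (7) and (8).

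For the upper bound, (7) and the Cauchy–Schwarz inequality show that the total variation distances between \(\beta_{v,e}\) and \(\beta_{v',e}\) sum to at most \(\delta=M\sqrt{2\theta}\). At the head of each edge, alter that coordinate by a maximal coupling so that its marginal matches the one at the tail. The resulting beliefs are consistent, each has moved by at most \(\delta\), and \(\sum_v\mathbb E|y_v|\le M\delta\).

Apply Lemma 6 to these beliefs with \(g_v(y)=\exp(-K|y|)\) and \(K=M+\log(4/\varepsilon)\). The infeasible flows have total weight at most \(Z\exp(M-K)\), so

\[
F(\beta)\le\log Z+\varepsilon/4+KM\delta+O(M\sqrt\delta).
\]

Since \(K\le5M/\varepsilon\) and \(\delta=\sqrt{2c}\,\varepsilon^2/M^2\), the right side is at most \(\log Z+\varepsilon/2\) for small enough \(c\). ∎

## IV. RELATION TO CONTINGENCY TABLES AND PERMANENTS

A contingency table, with or without cell bounds, is a flow from row vertices to column vertices. The graph has girth at least \(4\), and \(s_v\) is at most the margin \(\mu_v\) of the row or column \(v\). Theorem 2 therefore gives

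\[
Z_B\le Z\le Z_B\prod_v\kappa_v^{1/4}\le Z_B\prod_v\big(\mathrm e\,(\mu_v+1)\big)^{1/4}.
\]

The capacity bound of [13, Thm. 2.1] determines the number of tables within the factor \(\prod\kappa_v\), taken over all vertices but one. Apart from that omitted vertex, our factor is its fourth root. Our iteration bound, however, is polynomial in the margins themselves and not in their binary length. Further capacity bounds for flows appear in [21].

*Remark 1:* For permanents with edge probabilities \(p_e\), we have \(\Gamma_v=-\sum_{e\in E_v}(1-p_e)\log(1-p_e)\le1\). Then (12) gives \(Z\le \mathrm e^{n/\gamma}Z_B\). In this special case the base \(2\) of [8] is better.

*Remark 2:* For arbitrary distributions, entropy bounds like the edge case of (12) require \(1-\omega\) to be a mixture of forests, as in tree-reweighted BP [22]. On a cubic graph this forces \(\sum_e\omega_e>n/2\), whatever the girth. For convex-cost flows the cycle inequalities suffice, and \(\sum_e\omega_e=3n/(2\gamma)\) is allowed.

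## V. CONCLUSION

We have shown that attenuated sum-product converges on every feasible convex-cost integral flow network with finite capacities, and that it reaches the global Bethe optimum as the attenuation vanishes. The error of that optimum is controlled by any fractional cover of the cycles, with an edge bound that is attained for every girth and uniform capacity.

We leave open whether the beliefs converge with damping alone in place of attenuation, and whether the number of iterations can be made independent of the costs. It would also be interesting to replace \(\kappa_v\) by \(s_v+1\) in the girth bound, which would recover the optimal constant for permanents.

## REFERENCES

[1] J. Xu and Z. Lu, "Belief propagation for minimum convex-cost integral network flow," manuscript, The University of Texas at Austin.

[2] M. Bayati, D. Shah, and M. Sharma, "Max-product for maximum weight matching: Convergence, correctness, and LP duality," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

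[3] D. Gamarnik, D. Shah, and Y. Wei, "Belief propagation for min-cost network flow: Convergence and correctness," *Oper. Res.*, vol. 60, 2012.

[4] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," preprint, 2011.

[7] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," in *Proc. FOCS*, 2019.

[8] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017.

[9] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," arXiv:1708.02581.

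[10] M. Leconte, M. Lelarge, and L. Massoulié, "Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing," arXiv:1207.1659.

[11] X. Chen and K. Liu, "An FPRAS for counting common bases of two matroids," arXiv:2610.06724.

[12] OpenAI, "An FPRAS for cell-bounded contingency tables," preprint, github.com/openai/math, 2026.

[13] P. Brändén, J. Leake, and I. Pak, "Lower bounds for contingency tables via Lorentzian polynomials," arXiv:2008.05907.

[14] B. J. Frey and R. Koetter, "Exact inference using the attenuated max-product algorithm," in *Advanced Mean Field Methods*, MIT Press, 2001.

[15] Z. Chen and Y. Gu, "Fast sampling of b-matchings and b-edge covers," in *Proc. SODA*, 2024.

[16] E. A. Carlen, E. H. Lieb, and M. Loss, "A sharp analog of Young's inequality on \(S^N\) and related entropy inequalities," *J. Geom. Anal.*, vol. 14, 2004.

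[17] P. Caputo, F. Münch, and J. Salez, "Entropy and curvature: Beyond the Peres–Tetali conjecture," preprint, 2024.

[18] P. Caputo and J. Salez, "Entropy factorization via curvature," preprint, 2024.

[19] G. Even and N. Halabi, "Analysis of the min-sum algorithm for packing and covering problems via linear programming," arXiv:1302.3518.

[20] P. Csikvári, "Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems," *J. Eur. Math. Soc.*, vol. 19, 2017.

[21] J. Leake and M. Mohammadi Yekta, "New bounds for integer flows and Verma modules, via denormalized Lorentzian Laurent series," arXiv:2605.15136.

[22] M. J. Wainwright, T. S. Jaakkola, and A. S. Willsky, "A new class of upper bounds on the log partition function," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
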